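\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{Conservative Rewards Can Be Optimistic:\\ A Dimension Barrier for Random-Action Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Offline reinforcement learning (RL) needs reward estimates that do not favor actions missing from the data. The CROP algorithm of Li et al.\ seeks such an estimate by adding the mean predicted reward of random actions to a least-squares loss. In a table, this term lowers every entry. This paper asks which kernel models keep that property. On an interval, some continuous kernels do. In dimension two or more, no nondegenerate one does. For every continuous kernel that distinguishes actions, and every fixed distribution of random actions, either the term has no effect or there is a dataset on which it raises the reward of unseen actions, without bound as regularization vanishes. The learned policy can then approach the worst action, whatever the penalty weight. The proof shows that no continuous, point-separating, positive semidefinite kernel on a disc satisfies Frostman's maximum principle. It assumes no smoothness, stationarity or Markov property, and it also shows that negative Bayesian quadrature weights occur for some node set. For stationary kernels on a grid, a sharp bound gives the roughness that conservatism requires.
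\end{abstract}

\section{Introduction}
\label{section: introduction}
Offline RL learns a policy from a fixed dataset. A planner tends to exploit any action whose value is overestimated, so most methods deliberately lower their estimates where data are scarce~\cite{CQL,PEVI}.

CROP~\cite{CROP} does this with a single change to reward learning. It fits the reward by least squares and adds $\beta$ times the mean predicted reward of uniformly random actions. The fitted reward is then handed to an ordinary RL algorithm. For a tabular model the minimizer is
\begin{equation}
\label{equation: tabular}
\hat r(s,a)=R(s,a)-\frac{\beta}{2}\,\frac{\mu(a)}{\bar\pi(a|s)},
\end{equation}
where $\mu$ is the random-action distribution and $\bar\pi$ is the behavior policy. (The factor $1/2$ is omitted in~\cite{CROP}.) The correction has the same sign at every action. This matters because the reward is fitted before the policy is known, and the planner may choose any action.

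In continuous action spaces the reward model must share information between actions, and Equation~\eqref{equation: tabular} no longer applies. Li et al.\ suggest reproducing kernel Hilbert spaces (RKHSs) as a route to a rigorous continuous theory. This raises a basic question: \emph{for which kernels does pushing down random actions push down every action?}

One might expect smooth kernels to overshoot and a sufficiently rough or carefully designed kernel to work. We show that this is correct only in dimension one. The contributions are as follows.
\begin{enumerate}
\item[(1)] We prove that in dimension at least two every nondegenerate continuous kernel has a dataset on which the CROP correction has the wrong sign (Theorem~\ref{theorem: main}). The main step is an obstruction to the maximum principle on a disc (Theorem~\ref{theorem: disc}).
\item[(2)] We show that the resulting optimism is unbounded under vanishing ridge regularization and under gradient descent, and that no choice of $\beta>0$ restores safe policy improvement. The wrong sign persists for differentiable nonlinear models.
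\item[(3)] We show that the hypotheses on dimension, continuity and model structure are all needed. On a grid, we find the order of the smallest variance of a conservative stationary kernel (Theorem~\ref{theorem: grid}).
\end{enumerate}

Section~\ref{section: related work} discusses earlier work and Section~\ref{section: preliminaries} fixes notation. Section~\ref{section: method} contains the results and their proofs. Section~\ref{section: examples} gives explicit datasets for two standard kernels. Sections~\ref{section: discussion} and~\ref{section: conclusion} cover scope and open questions.

\section{Related Work}
\label{section: related work}
\textbf{Conservative estimation:}
A linear penalty on sampled actions was used for Q-functions in CQL~\cite{CQL}. Its analysis with linear features~\cite[Appendix~D]{CQL} bounds an expected value under the penalized policy. For contextual bandits, an explicit inverse-propensity regularizer resembling the correction in Equation~\eqref{equation: tabular} has pessimistic guarantees~\cite{PL}. Pointwise lower bounds can be obtained by subtracting a confidence width after fitting~\cite{PEVI}. CROP is designed to avoid such separate estimates.

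\textbf{Kernel quadrature:}
The sign of the CROP correction is tied to the sign of Bayesian quadrature weights. The closest work is that of Karvonen, Kanagawa and S\"arkk\"a~\cite{KKS}, who ask which kernels and nodes guarantee positive weights. They give one-dimensional results for totally positive kernels, treat special multivariate designs, and note the absence of a general multivariate theory. Other work obtains positive rules by choosing nodes or constraining weights~\cite{HOL,Hayakawa}. An offline learner cannot choose its nodes.

\textbf{Potential theory:}
The link between positive equilibrium measures and Frostman's maximum principle is classical~\cite{Ninomiya,Fuglede}, and Lemma~\ref{lemma: equivalence} is a ridge version of it. Finite forms of such principles are studied in~\cite{ChoquetDeny}. The duality in Lemma~\ref{lemma: chain} has close relatives in hidden Minkowski matrices~\cite{MorrisLawrence} and, for convolution kernels, in the quotients of negative definite functions of Beurling and Deny~\cite{Kahane}. Our area argument is inspired by L\'evy's theorem that planar Brownian paths have zero area. The conclusion resembles Mairhuber's obstruction to multivariate Haar systems~\cite{Mairhuber}, which strictly positive definite kernels are known to escape.

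The present result differs from these in two ways:
\begin{itemize}
\item It concerns the sign at every action, and it rules out all nondegenerate continuous kernels at once. We know of no earlier result of this generality for conservative estimation or for quadrature weights.
\item The kernel need not be the Green function of a Markov process. Section~\ref{subsection: positive} shows that conservative kernels form a larger class, so Dirichlet-form methods do not settle the question.
\end{itemize}

\section{Preliminaries}
\label{section: preliminaries}
A Markov decision process with one state suffices for the negative results. The Appendix treats continuous states. The action space $X$ is a compact metric space, such as $[-1,1]^d$, and the true reward is $R:X\to\RR$. Policy optimization returns a maximizer of the fitted reward. Random actions follow a fixed Borel probability measure $\mu$, which need not be uniform. We write $\mu(f)=\int f\,d\mu$.

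A \emph{kernel} is a continuous, symmetric, positive semidefinite function $k:X\times X\to\RR$. Its RKHS is $\Hk$, and $k_x=k(\cdot,x)$. The function $m=\int k_x\,d\mu(x)$ belongs to $\Hk$ and satisfies $\langle f,m\rangle=\mu(f)$. For a finite set $I\subset X$, let $K_I$ be the Gram matrix, let $m_I=(m(i))_{i\in I}$, and let $k_I(x)=(k(i,x))_{i\in I}$. Let $P_I$ be the orthogonal projection onto $\Hk_I=\operatorname{span}\{k_i:i\in I\}$. If $K_I$ is invertible, the entries of $K_I^{-1}m_I$ are the \emph{Bayesian quadrature weights} of $I$.

A dataset is summarized by its finite nonempty support $J\subset X$, the empirical frequencies $\bar\pi_j>0$, and the mean observed rewards $R_j$ for $j\in J$.

\section{Method}
\label{section: method}
\subsection{Model training with a kernel reward estimator}
With a ridge parameter $\lambda>0$, the CROP loss is, up to an additive constant,
\begin{equation}
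\label{equation: loss}
l_\beta(f)=\sum_{j\in J}\bar\pi_j\left[f(j)-R_j\right]^2+\beta\mu(f)+\lambda\|f\|^2 .
\end{equation}
Let $\hat r_\beta$ be its minimizer over $\Hk$. Put $\Sigma f=\sum_j\bar\pi_jf(j)k_j$ and $\zeta=\sum_j\bar\pi_jR_jk_j$. The first-order condition gives
\begin{equation}
\label{equation: solution}
\hat r_\beta=(\Sigma+\lambda)^{-1}\Big(\zeta-\frac\beta2m\Big)=\hat r_0-\frac{\beta}{2\lambda}u_t ,
\end{equation}
where $t_j=\bar\pi_j/\lambda$ and $u_t=\lambda(\Sigma+\lambda)^{-1}m$. The \emph{penalty} $u_t$ is the unique solution of
\begin{equation}
\label{equation: penalty}
u=m-\sum_{j\in J}t_j\,u(j)\,k_j .
\end{equation}
It does not depend on the observed rewards.

We call $k$ \emph{conservative} if $\hat r_\beta\le\hat r_0$ on $X$ for every dataset and all $\beta,\lambda>0$. This is a minimal requirement: when all rewards are zero, it says that $\hat r_\beta\le R$. The vectors $t$ arising from datasets are dense in $(0,\infty)^J$, and $u_t$ is continuous in $t$. Hence $k$ is conservative exactly when $u_t\ge0$ for all $J$ and all $t\in(0,\infty)^J$. The sign is always correct on average, since $\mu(u_t)=\lambda\langle m,(\Sigma+\lambda)^{-1}m\rangle\ge0$.

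For a kernel $h$ on a set $Y$, a finite nonempty $J\subset Y$ and $\nu\in(0,\infty)^J$, write $h\nu=\sum_j\nu_jh(\cdot,j)$. We say that $h$ satisfies the \emph{maximum principle} if, for all such $J$ and $\nu$,
\begin{equation}
\label{equation: MP}
h\nu(x)\le\max_{j\in J}h\nu(j)\qquad\text{for all }x\in Y .
\end{equation}

\begin{lemma}
\label{lemma: equivalence}
Suppose that $m>0$ on $Y\subset X$, and define
\begin{equation}
\label{equation: h}
h(x,y)=\frac{k(x,y)}{m(x)m(y)},\qquad x,y\in Y .
\end{equation}
Then $u_t\ge0$ on $Y$ for all $J\subset Y$ and $t\in(0,\infty)^J$ if and only if $h$ satisfies the maximum principle.
\end{lemma}
\begin{proof}
Suppose that Equation~\eqref{equation: MP} fails at $x$. Its right side is nonnegative, because $\sum_j\nu_j\,h\nu(j)\ge0$. After rescaling $\nu$, we therefore have $\max_Jh\nu<1<h\nu(x)$. The function
\[
u=m\,(1-h\nu)=m-\sum_j\frac{\nu_j}{m(j)}k_j
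\]
is positive on $J$ and negative at $x$. It solves Equation~\eqref{equation: penalty} with $t_j=\nu_j/(m(j)u(j))>0$.

Conversely, assume the maximum principle. If $u_t\ge0$ on $J$, then $u_t=m(1-h\nu)$ with $\nu_j=t_ju_t(j)m(j)\ge0$, and $h\nu<1$ on the support of $\nu$. Hence $u_t>0$ on all of $Y$. This also holds when $\nu=0$. Apply this observation to $u_{st}$ for $s\in[0,1]$. It shows that the closed set $\{s:u_{st}\ge0\text{ on }J\}$ is also open. The set contains $0$, so it contains $1$.
\end{proof}

The next lemma passes to the \emph{ridgeless penalty} $u_I=m-P_Im$, which vanishes on $I$.

\begin{lemma}
\label{lemma: ridgeless}
If $u_t(x)<0<m(x)$, then there is a nonempty $I\subset J$ with $K_I$ invertible and $u_I(x)<0$.
\end{lemma}
\begin{proof}
With $D=\operatorname{diag}(1/t_j)$, Equation~\eqref{equation: penalty} gives $u_t(x)=m(x)-k_J(x)^\top(K_J+D)^{-1}m_J$. Use the Schur complement formula and expand in the entries of $D$:
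\begin{align*}
&\det(K_J+D)\,u_t(x)=\det\begin{pmatrix}K_J+D&m_J\\k_J(x)^\top&m(x)\end{pmatrix}\\
&\qquad=\sum_{I\subset J}\ \prod_{j\in J\setminus I}t_j^{-1}\,
\det\begin{pmatrix}K_I&m_I\\k_I(x)^\top&m(x)\end{pmatrix}.
\end{align*}
If $K_I$ is singular, the functions $k_i$, $i\in I$, are linearly dependent. So are the first $|I|$ rows of the last matrix, and the term vanishes. Otherwise the last determinant equals $\det(K_I)u_I(x)$. Some term is negative, and the term $I=\emptyset$ is positive.
\end{proof}

\subsection{Theoretical analysis of the maximum principle}
We first build a Markov chain from the maximum principle. Kernel sections are submartingales along this chain, so they have bounded quadratic variation. Continuity of the kernel, however, forces the chain to visit each point of a fine net many times. In two dimensions these facts are incompatible.

\begin{lemma}
\label{lemma: chain}
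Let $h$ satisfy the maximum principle on a finite set $V$ with $|V|\ge2$. For every $y\in V$ there is a probability vector $p_y$ on $V\setminus\{y\}$ such that
\begin{equation}
\label{equation: chain}
\sum_zp_y(z)h(z,w)\ge h(y,w)\quad\text{for all }w\in V\setminus\{y\}.
\end{equation}
\end{lemma}
\begin{proof}
Consider the matrix game with payoff $h(z,w)-h(y,w)$, where $z,w\in V\setminus\{y\}$. By Equation~\eqref{equation: MP}, against every distribution of $w$ some $z$ has nonnegative expected payoff. The minimax theorem gives $p_y$.
\end{proof}

The chain need not be reversible, and it depends on $V$. The following estimate is nevertheless uniform in $V$.

\begin{lemma}
\label{lemma: packing}
Let $h$ satisfy the maximum principle on $V=W\cup B$, where $W$ and $B$ are disjoint, finite and nonempty, and let $|h|\le M$. Define $F(x)=(h(x,b))_{b\in B}\in\RR^B$. Suppose that $c,\tau>0$ satisfy
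\begin{equation}
\label{equation: gap}
h(x,y)\ge h(b,y)+c\qquad(x,y\in W,\ b\in B).
\end{equation}
Suppose also that for all $y\in W$ and $z\in V\setminus\{y\}$ we have $F(z)\ne F(y)$ and
\begin{equation}
\label{equation: ratio}
|F(z)-F(y)|^2\ge\tau\left[h(y,y)-h(z,y)\right].
\end{equation}
Then $c\,\tau\,|W|\le4M^2|B|$.
\end{lemma}
\begin{proof}
Start a chain $(Z_n)$ at any $x\in W$. It moves from $y\in W$ according to $p_y$ and is absorbed in $B$. For $y\in W$, let $G(y)$ be the expected number of visits to $y$, and put
\begin{align*}
\Gamma(y)&=\textstyle\sum_zp_y(z)\,|F(z)-F(y)|^2>0,\\
\ell(y)&=\textstyle\sum_zp_y(z)\left[h(y,y)-h(z,y)\right].
\end{align*}
For each $b\in B$, Equation~\eqref{equation: chain} makes $S_n=M+h(Z_n,b)$ a submartingale with values in $[0,2M]$. Hence $\mathbb E(S_{n+1}-S_n)^2\le\mathbb ES_{n+1}^2-\mathbb ES_n^2$. Summing over $n$ and $b$ gives
\begin{equation}
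\label{equation: QV}
\sum_{y\in W}G(y)\Gamma(y)\le4M^2|B| .
\end{equation}
In particular $G$ is finite, and the chain is almost surely absorbed at some $Z_\infty\in B$.

Now fix $y\in W$ and sum the expected increments of $h(Z_n,y)$. By Equation~\eqref{equation: chain}, they are nonnegative at every state other than $y$. At $y$ the expected increment is $-\ell(y)$. Together with Equation~\eqref{equation: gap}, this gives
\[
-c\ \ge\ \mathbb E\,h(Z_\infty,y)-h(x,y)\ \ge\ -G(y)\ell(y).
\]
Equation~\eqref{equation: ratio} then yields $G(y)\Gamma(y)\ge\tau G(y)\ell(y)\ge c\tau$. Substitute this into Equation~\eqref{equation: QV}.
\end{proof}

\begin{theorem}
\label{theorem: disc}
Let $h$ be a continuous, symmetric, positive semidefinite kernel on the closed unit disc $Y\subset\RR^2$, with $h(\cdot,x)\ne h(\cdot,y)$ whenever $x\ne y$. Then $h$ does not satisfy the maximum principle.
\end{theorem}
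\begin{proof}
Assume that it does, and let $M=\max|h|$. Equation~\eqref{equation: MP} for a single point gives
\begin{equation}
\label{equation: one point}
h(x,y)\le\min\{h(x,x),h(y,y)\}.
\end{equation}

\textbf{Step 1: Recover positive area from finitely many sections.}

The functions $h(\cdot,b)$, $b\in Y$, separate points. By the Stone--Weierstrass theorem, there are a finite nonempty $B\subset Y$ and a polynomial map $\Phi:\RR^B\to\RR^2$ such that $g=\Phi\circ F$ satisfies $|g(x)-x|\le1/2$ on $Y$. Here $F$ is as in Lemma~\ref{lemma: packing}. Let $L>0$ be a Lipschitz constant of $\Phi$ on $F(Y)$.

For $|v|\le1/2$, the map $x\mapsto v+x-g(x)$ sends $Y$ into itself. By Brouwer's theorem it has a fixed point, at which $g(x)=v$. Thus $g(Y)$ has positive area.

\textbf{Step 2: Discard the points where Equation~\eqref{equation: gap} cannot hold.}

For $b\in B$, consider the compact set $C_b=\{x:h(b,x)=h(x,x)\}$. We claim that $g(C_b)$ has area zero. For distinct $x,y\in C_b$, apply Equation~\eqref{equation: MP} at $b$ with unit weights on $x$ and $y$:
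\[
h(x,x)+h(y,y)\le h(x,y)+\max\{h(x,x),h(y,y)\}.
\]
So equality holds in Equation~\eqref{equation: one point} on $C_b\times C_b$.

Take any $x_0,\dots,x_n\in C_b$, ordered so that $h(x_i,x_i)$ is nondecreasing. By the equality just proved, the increments $\Delta_i=h(\cdot,x_i)-h(\cdot,x_{i-1})$ are orthogonal in the RKHS of $h$, and $\sum_i\|\Delta_i\|^2=h(x_n,x_n)-h(x_0,x_0)\le M$. For any $b'\in B$ and suitable signs $\sigma_i$,
\[
\sum_i|\Delta_i(b')|=\Big\langle\sum_i\sigma_i\Delta_i,\ h(\cdot,b')\Big\rangle\le M .
\]
Hence $\sum_i|g(x_i)-g(x_{i-1})|\le LM|B|$. An $\eta$-separated subset of $g(C_b)$ therefore has at most $1+LM|B|/\eta$ points. So $g(C_b)$ is covered by $O(1/\eta)$ discs of radius $\eta$, which proves the claim.

\textbf{Step 3: Localize.}

If $x_0\notin\bigcup_bC_b$, then $h(x_0,x_0)>\max_bh(b,x_0)$ by Equation~\eqref{equation: one point}. By continuity, there are a compact neighborhood $U$ of $x_0$ and a constant $c>0$ such that
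\begin{equation}
\label{equation: local gap}
h(x,y)\ge h(b,y)+c\qquad(x,y\in U,\ b\in B).
\end{equation}
This forces $U\cap B=\emptyset$. Countably many such neighborhoods cover $Y\setminus\bigcup_bC_b$. By Steps 1 and 2, one of them has an image $g(U)$ of area $2a>0$. Fix this $U$ and its constant $c$.

\textbf{Step 4: Build a net that violates Lemma~\ref{lemma: packing}.}

Let $\epsilon>0$. Write $U$ as a finite union of compact sets $U_i$ such that $h(y,y)-h(z,y)\le\epsilon$ for $y,z\in U_i$. By inner regularity of Lebesgue measure, there are pairwise disjoint compact sets $E_i\subset g(U_i)\setminus g(B)$ of total area at least $a$. The nonempty sets among the $E_i$ and $g(B)$ are at distance at least some $\rho>0$ from one another.

Choose $\eta>0$ with $\eta^2/\epsilon\le\rho^2/(2M)$. By averaging over translations, some translate of $\eta\mathbb Z^2$ has at least $a/\eta^2$ points in $\bigcup_iE_i$. For each such point in $E_i$, choose one preimage under $g$ in $U_i$. Let $W$ be the set of chosen preimages.

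Let $y\in W$ and $z\in(W\cup B)\setminus\{y\}$. If $g(y)$ and $g(z)$ lie in the same $E_i$, then
\[
|F(z)-F(y)|\ge\eta/L,\qquad h(y,y)-h(z,y)\le\epsilon .
\]
Otherwise
\[
|F(z)-F(y)|\ge\rho/L,\qquad h(y,y)-h(z,y)\le2M .
\]
In both cases Equation~\eqref{equation: ratio} holds with $\tau=\eta^2/(L^2\epsilon)$. Equation~\eqref{equation: gap} follows from Equation~\eqref{equation: local gap}. Lemma~\ref{lemma: packing} now gives
\[
\frac{c\,a}{L^2\epsilon}\le c\,\tau\,|W|\le4M^2|B| .
\]
The quantities $c,a,L,M,B$ were fixed before $\epsilon$. Letting $\epsilon\to0$ gives a contradiction.
\end{proof}

To apply this to CROP, we need only a nondegeneracy condition.

\begin{assumption}
\label{assumption: disc}
$X$ contains a homeomorphic copy $Y$ of a closed disc on which $m>0$ and
\begin{equation}
\label{equation: separation}
k(x,y)^2<k(x,x)\,k(y,y)\qquad\text{for }x\ne y .
\end{equation}
\end{assumption}

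Equation~\eqref{equation: separation} says that distinct actions have linearly independent features. It holds for every strictly positive definite kernel. It also holds whenever $\Hk$ contains the constants and separates points.

On $X=[-1,1]^d$ with $d\ge2$, every kernel satisfying Equation~\eqref{equation: separation} meets the assumption unless $m\equiv0$. Indeed, $\mu(m)=\|m\|^2>0$ makes $m$ positive on a nonempty open set. If $m\equiv0$, the random-action term in Equation~\eqref{equation: loss} vanishes identically.

\begin{theorem}
\label{theorem: main}
Under Assumption~\ref{assumption: disc}, $k$ is not conservative. There are a finite nonempty $I\subset Y$ with $K_I$ invertible and a point $x^*\in Y\setminus I$ such that $u_I(x^*)<0$. Moreover, the node set $I\cup\{x^*\}$ has an invertible Gram matrix and a negative Bayesian quadrature weight.
\end{theorem}
\begin{proof}
By Equation~\eqref{equation: separation}, the kernel in Equation~\eqref{equation: h} meets the hypotheses of Theorem~\ref{theorem: disc}. Lemma~\ref{lemma: equivalence} gives $J\subset Y$, $t$ and $x^*\in Y$ with $u_t(x^*)<0$. Lemma~\ref{lemma: ridgeless} gives $I$.

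Put $e=k_{x^*}-P_Ik_{x^*}$. Then $\langle m,e\rangle=u_I(x^*)<0$, so $e\ne0$ and the enlarged Gram matrix is invertible. The weight of $x^*$ is the coefficient of $k_{x^*}$ in $P_{I\cup\{x^*\}}m=P_Im+\langle m,e\rangle e/\|e\|^2$. This coefficient is negative.
\end{proof}

\subsection{Consequences for practical implementation}
The negative value $u_I(x^*)$ may be small, but training amplifies it.

\begin{corollary}
\label{corollary: failure}
Let $I$ be as in Theorem~\ref{theorem: main}, and fix any dataset with support $I$. The following estimates are uniform on $X$, with constants independent of $\beta$, $\lambda$ and $n$.
\begin{enumerate}
\item[(a)] The ridge estimator satisfies
\[
\hat r_\beta=-\frac{\beta}{2\lambda}u_I+O(1+\beta).
\]
For fixed $\beta>0$ and $\lambda\to0$, it stays bounded on the data and tends to $+\infty$ on a nonempty open set of unseen actions.
\item[(b)] With $\lambda=0$, gradient descent in $\Hk$ from a fixed starting point, with step size $0<\alpha<1/\|\Sigma\|$, has iterates
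\[
f_n=-n\alpha\beta\,u_I+O(1+\beta).
\]
\item[(c)] Suppose that rewards are noiseless and $R=u_I\in\Hk$. The behavior policy earns $0$. For every $\beta>0$, every maximizer $\hat x$ of $\hat r_\beta$ earns
\[
R(\hat x)\le\min_XR+O(\lambda),\qquad\text{where }\min_XR<0 .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The operator $\Sigma$ is positive definite on the finite-dimensional space $\Hk_I$ and vanishes on $\Hk_I^\perp$. Also $\zeta\in\Hk_I$. Hence $\hat r_0=O(1)$ and
\begin{equation}
\label{equation: limit}
u_t-u_I=\lambda(\Sigma+\lambda)^{-1}P_Im=O(\lambda).
\end{equation}
These bounds hold in $\Hk$, and so uniformly on $X$. Equation~\eqref{equation: solution} gives (a).

The iteration in (b) is $f_{n+1}=f_n-\alpha(2\Sigma f_n-2\zeta+\beta m)$. On $\Hk_I$ it is an affine contraction. On $\Hk_I^\perp$ it subtracts $\alpha\beta u_I$ at each step.

In (c) all observed rewards vanish, so $\hat r_\beta=-\beta u_t/(2\lambda)$. Thus $\hat x$ minimizes $u_t$, and Equation~\eqref{equation: limit} finishes the proof.
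\end{proof}

In part (c) the reward is realizable and there is no noise or transition error. Yet as $\lambda\to0$, CROP approaches the lowest reward in the whole action space, even if $\beta$ is tuned by online evaluation.

The wrong sign also occurs with full coverage. Fix $\lambda$ with $u_t(x^*)<0$. The map $\bar\pi\mapsto\Sigma=\int k_x\otimes k_x\,d\bar\pi(x)$ is continuous from the weak topology to the operator norm, because its integrand is norm-continuous on a compact set. On a cube, the penalty at $x^*$ is therefore negative for some behavior policy with a smooth positive density. Almost surely, it is also negative for all sufficiently large independent samples from that policy.

CROP uses a neural network with a sigmoid output. Squashing to a fixed interval prevents divergence, but it does not repair the sign.

\begin{corollary}
\label{corollary: nonlinear}
Let $\theta\mapsto r_\theta\in C(X)$ be a model on a Hilbert parameter space, with outputs uniformly bounded below. Suppose that it is Fr\'echet differentiable at $\theta_0$, with derivative $(Av)(x)=\langle v,\phi(x)\rangle$. Suppose that $k(x,y)=\langle\phi(x),\phi(y)\rangle$ is continuous and satisfies Assumption~\ref{assumption: disc}. Let $R=r_{\theta_0}$, and use $\lambda\|\theta-\theta_0\|^2$ as the last term of Equation~\eqref{equation: loss}. Then there are a noiseless dataset, an action $x^*$ and $\lambda>0$ such that, for all sufficiently small $\beta>0$, every global minimizer satisfies $r_\theta(x^*)>R(x^*)$.
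\end{corollary}
\begin{proof}
Choose the dataset and $\lambda$ so that $u_t(x^*)<0$. Comparing a minimizer $\theta$ with $\theta_0$ gives $\lambda\|\theta-\theta_0\|^2\le\beta\mu(R-r_\theta)$. The lower bound on outputs shows that $\theta\to\theta_0$ as $\beta\to0$. Differentiability then shows that $v_\beta=(\theta-\theta_0)/\beta$ is bounded. Uniformly for bounded $v$, the quantity $\beta^{-2}[l_\beta(\theta_0+\beta v)-l_\beta(\theta_0)]$ converges to
\[
\sum_j\bar\pi_j(Av)(j)^2+\mu(Av)+\lambda\|v\|^2 .
\]
This limit is strongly convex, so $v_\beta$ converges to its minimizer $v^*$. The map $A$ is an isometry from $(\ker A)^\perp$ onto $\Hk$, so $Av^*=-u_t/(2\lambda)$. Hence $r_\theta=R-\beta u_t/(2\lambda)+o(\beta)$.
\end{proof}

\subsection{Models that remain conservative}
\label{subsection: positive}
\textbf{One dimension.}
The penalty $u_t$ is the unique minimizer of $\|u\|^2+\sum_jt_ju(j)^2-2\mu(u)$. Suppose that $|f|\in\Hk$ and $\|\,|f|\,\|\le\|f\|$ for all $f\in\Hk$. Then $|u_t|$ is also a minimizer, so $u_t\ge0$. This is the standard truncation argument for Dirichlet forms. It applies to $k(x,y)=e^{-|x-y|}$ on $[-1,1]$, for which
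\[
2\|f\|^2=\int_{-1}^1(f'^2+f^2)\,dx+f(-1)^2+f(1)^2 .
\]
This kernel is conservative for every $\mu$, so the dimension threshold is exact.

Truncation does not account for all conservative kernels. On the circle $\RR/\mathbb Z$ with uniform $\mu$, take the triangular kernel $k(x,y)=(1-4\operatorname{dist}(x,y))_+$. Here $m$ is a positive constant, and $k\nu$ is convex on each arc between consecutive support points of $\nu$. By Lemma~\ref{lemma: equivalence}, $k$ is conservative. However, the inverse Gram matrix of $\{0,\frac18,\frac14\}$ has the off-diagonal entry $+\frac12$. Green functions of symmetric Markov processes give only nonpositive entries there.

\textbf{Discretized actions.}
On a finite grid conservative kernels exist, but they must be rough. Let $X=(\mathbb Z/N\mathbb Z)^d$ with $N\ge2$ and uniform $\mu$. Consider a stationary kernel
\[
k(x,y)=\sum_{\xi\in X}\kappa_\xi\,\chi_\xi(x-y),\qquad\chi_\xi(x)=e^{2\pi\mathrm i\,\xi\cdot x/N},
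\]
with $\kappa_\xi=\kappa_{-\xi}\ge0$ and $\kappa_0>0$. Let $e_1,\dots,e_d$ be the coordinate vectors, and let $|\xi|$ be the graph distance from $\xi$ to $0$.

\begin{theorem}
\label{theorem: grid}
If $k$ is conservative, there is a coordinate $i$ such that, for all $\xi$,
\begin{equation}
\label{equation: spectrum}
|\xi|\sqrt{\kappa_\xi}+|\xi+e_i|\sqrt{\kappa_{\xi+e_i}}\ \ge\ \sqrt{\kappa_{e_i}} .
\end{equation}
Among conservative stationary kernels with $\min_i\kappa_{e_i}\ge1$, the infimum of $k(x,x)$ has order $1$ for $d=1$, order $\log N$ for $d=2$, and order $N^{d-2}$ for $d\ge3$. The implied constants depend only on $d$.
\end{theorem}
\begin{proof}
Since $m=\kappa_0$, Lemma~\ref{lemma: equivalence} shows that $k$ satisfies the maximum principle. Apply Lemma~\ref{lemma: chain} with $V=X$ and $y=0$. Averaging $p=p_0$ with its reflection, we may assume that $p$ is even. The function $q(w)=\sum_zp(z)k(z,w)-k(0,w)$ is even, sums to zero, and is nonnegative for $w\ne0$. For $v\in\{p,q\}$, put
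\[
\psi_v(\xi)=\Big(\sum_{z\ne0}v(z)\,|1-\chi_\xi(z)|^2\Big)^{1/2}.
\]
Both functions are even and subadditive, by the triangle inequality. The Fourier transform of the definition of $q$ gives $\psi_q(\xi)^2=N^d\kappa_\xi\psi_p(\xi)^2$.

Choose $i$ to maximize $\psi_p(e_i)$. This maximum is positive because $p(0)=0$, and $\psi_p(\xi)\le|\xi|\psi_p(e_i)$ for all $\xi$. Dividing the inequality $\psi_q(e_i)\le\psi_q(\xi)+\psi_q(\xi+e_i)$ by $N^{d/2}\psi_p(e_i)$ yields Equation~\eqref{equation: spectrum}.

It follows that $\kappa_\xi+\kappa_{\xi+e_i}\ge\frac12\kappa_{e_i}(1+|\xi|)^{-2}$. Summing over $\xi$ gives
\[
k(x,x)\ge\frac{\kappa_{e_i}}4\sum_\xi(1+|\xi|)^{-2},
\]
and this sum has the stated orders.

For the upper bound, take $\kappa_\xi^{-1}=1+N^2\sum_j\sin^2(\pi\xi_j/N)$, which has order $(1+|\xi|)^2$. The corresponding norm is
\[
\|f\|^2=\mu(f^2)+\frac{N^2}{4}\sum_j\mu\big([f(\cdot+e_j)-f]^2\big),
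\]
so the kernel is conservative by truncation. Multiplying it by $1+\pi^2$ gives $\min_i\kappa_{e_i}\ge1$.
\end{proof}

Thus the spectrum of a conservative stationary kernel cannot decay uniformly faster than that of the inverse Laplacian.

\textbf{Lipschitz models.}
Continuity of the fitted reward is compatible with conservatism in every dimension once the Hilbert norm is removed. The following is an instance of the lattice argument of Topkis~\cite{Topkis}.

\begin{proposition}
\label{proposition: Lipschitz}
Let $\mu$ have full support. Let $\hat r_\beta$ be any minimizer of Equation~\eqref{equation: loss}, without the norm term, over the $L$-Lipschitz functions on $X$. Then $\hat r_\beta\le\hat r_{\beta'}$ whenever $\beta>\beta'\ge0$. If $R$ is $L$-Lipschitz, rewards are noiseless and $\beta>0$, then $\hat r_\beta\le R$, and every maximizer $\hat x$ of $\hat r_\beta$ satisfies
\[
R(\hat x)\ge\mathbb E_\pi[R]-C\beta/2\quad\text{for every policy }\pi\le C\bar\pi .
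\]
\end{proposition}
\begin{proof}
Minimizers exist by coercivity and the Arzel\`a--Ascoli theorem. Let $f=\hat r_\beta$ and $g=\hat r_{\beta'}$. Their minimum and maximum are $L$-Lipschitz, and
\begin{align*}
&l_\beta(f\wedge g)+l_{\beta'}(f\vee g)\\
&\qquad=l_\beta(f)+l_{\beta'}(g)-(\beta-\beta')\,\mu\big((f-g)_+\big).
\end{align*}
Optimality forces $\mu((f-g)_+)=0$, so $f\le g$ everywhere.

In the noiseless case $R$ minimizes $l_0$, so $f\le R$. Optimality under the addition of constants gives $\mathbb E_{\bar\pi}[R-f]=\beta/2$. Hence $R(\hat x)\ge f(\hat x)\ge\mathbb E_\pi[f]\ge\mathbb E_\pi[R]-C\beta/2$.
\end{proof}

\section{Examples}
\label{section: examples}
Theorem~\ref{theorem: main} does not bound the size of the dataset. For standard kernels it can be small, or even typical. Let $X=[-1,1]^d$ with $d\ge2$ and uniform $\mu$. Corollary~\ref{corollary: failure} applies to both examples, since its proof needs only that $u_I$ takes a negative value.

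\subsection{Three actions for the Laplace kernel}
Let $k(x,y)=e^{-|x-y|}$, which is conservative when $d=1$. Let $I$ be the vertex set of an equilateral triangle with center $0$ and circumradius $\epsilon$. The function $m$ is even and differentiable at $0$, so $m(i)=m(0)+o(\epsilon)$ for $i\in I$. Each entry of $K_I^{-1}k_I(0)$ equals $e^{-\epsilon}/(1+2e^{-\sqrt3\epsilon})$. Therefore
\[
u_I(0)=-\Big(\frac2{\sqrt3}-1\Big)m(0)\,\epsilon+o(\epsilon).
\]
For small $\epsilon$ and then small $\lambda$, CROP raises the reward of the unseen action at the center of the triangle.

\subsection{Almost every dataset for the Gaussian kernel}
Let $k(x,y)=e^{-|x-y|^2}$. For every $n\ge1$ and Lebesgue-almost every $I=\{x_1,\dots,x_n\}$, the function $u_I$ takes negative values on $X$. The argument is related to the stationarity identity in~\cite[Proposition~4]{KKS}.

Fix distinct points $I'=\{x_1,\dots,x_{n-1}\}$ and extend all functions to $\RR^d$ by their kernel formulas. Put $k'_y=k_y-P_{I'}k_y$ and $\sigma(y)=\|k'_y\|$. Then
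\[
u_I=u_{I'}-\frac{u_{I'}(x_n)}{\sigma(x_n)^2}\,k'_{x_n},
\]
and differentiating gives $\nabla u_I(x_n)=\sigma(x_n)\nabla(u_{I'}/\sigma)(x_n)$.

The function $u_{I'}/\sigma$ is analytic on the connected set $\RR^d\setminus I'$ and tends to zero at infinity. It is not identically zero, because Gaussian convolution is injective on finite signed measures and $\mu$ is not finitely supported. Its critical points therefore form a null set. For almost every $x_n$, the function $u_I$ thus has an interior zero with nonzero gradient, so it changes sign. Fubini's theorem completes the argument.

\section{Discussion}
\label{section: discussion}
The tabular analysis in~\cite{CROP} assumes that the fitted reward stays within a fixed error of the tabular minimizer, and then takes $\beta$ large. Equation~\eqref{equation: solution} and Theorem~\ref{theorem: main} show why this argument does not transfer to continuous kernels. At some unseen actions the fitted reward increases linearly in $\beta$, so a larger penalty weight produces a larger overestimate. Neither another kernel nor another fixed distribution of random actions removes the effect.

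These are worst-case statements, and they do not contradict the benchmark results of CROP. Corollary~\ref{corollary: nonlinear} concerns small $\beta$ and does not describe networks trained far from $\theta_0$. Kernels or random-action distributions chosen after seeing the data are not covered. Theorem~\ref{theorem: grid} is limited to stationary kernels, and the performance bound in Proposition~\ref{proposition: Lipschitz} is limited to noiseless rewards.

\section{Conclusion}
\label{section: conclusion}
A nondegenerate continuous kernel that makes the CROP reward conservative on every dataset exists on $[-1,1]^d$ exactly when $d=1$. In higher dimensions the random-action term can create unbounded optimism and select the worst action, while a Lipschitz constraint keeps the intended sign. Two questions remain open: how large the smallest failing dataset can be for a given modulus of continuity, and whether the grid bound extends to nonstationary kernels.

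\appendices
\section{Scalar Actions with Continuous States}
With several states, the random-action term of CROP integrates the reward against $\bar\rho\otimes\mu$, where $\bar\rho$ is the empirical state distribution. This measure depends on the data, so Theorem~\ref{theorem: main} does not apply directly. The obstruction nevertheless holds, with the state supplying the second dimension.

\begin{proposition}
Let $X=\mathcal S\times\mathcal A=[-1,1]^2$, and let $\mu$ be uniform on $\mathcal A$. Let $k$ be a kernel on $X$ such that $\int k_x\,d\nu(x)\ne0$ for every nonzero finite signed measure $\nu$. Then there is a dataset, with support $I$, whose ridgeless penalty $u_I$ for the measure $\bar\rho\otimes\mu$ takes a negative value. Parts (a) and (b) of Corollary~\ref{corollary: failure} hold for this dataset.
\end{proposition}
\begin{proof}
Fix $x_0=(s_0,a_0)$ and first use the measure $\mu_0=\delta_{s_0}\otimes\mu$. Let $k'$ be the kernel of the subspace $\{f\in\Hk:f(x_0)=0\}$. Its kernel mean is $m'=u_{\{x_0\}}$, which is nonzero because $\mu_0$ is not a multiple of $\delta_{x_0}$. Since $\mu_0(m')=\|m'\|^2>0$, the function $m'$ is positive on some disc $Y$. This disc avoids $x_0$.

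Any three distinct sections of $k$ are linearly independent, so $k'$ satisfies Equation~\eqref{equation: separation} on $Y$. Theorem~\ref{theorem: main} gives a set $I'$ and a point $x^*$ at which the ridgeless penalty of $k'$ is negative. That penalty equals $u_I$ for the kernel $k$ and the set $I=I'\cup\{x_0\}$. Thus
\[
\int(k_{x^*}-P_Ik_{x^*})\,d\mu_0<0 .
\]
Now take a dataset with support $I$ in which $x_0$ has frequency close to one. Then $\bar\rho\otimes\mu$ is close to $\mu_0$ in total variation. The integrand is bounded and does not depend on the frequencies, so its integral against $\bar\rho\otimes\mu$ is also negative. This integral is the required value $u_I(x^*)$. The proof of Corollary~\ref{corollary: failure}(a) and (b) applies unchanged.
\end{proof}

\end{document}
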